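# A short proof of necessary optimality conditions for stochastic optimal control problems with state constraints in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first and second order necessary conditions of Frankowska, Zhang and Zhang for stochastic control problems with running and terminal inequality constraints in expectation. The control enters both the drift and the diffusion, and the control region is any nonempty closed set. Their smoothness and growth assumptions suffice. The cost and the constraints are collected in one continuous function on a compact subset of the real line, and all multipliers come from one theorem of the alternative. Under their boundedness and inward pointing conditions, normality follows from one explicit control variation.

**Key words:** Stochastic optimal control, state constraint, weak maximum principle, second order necessary condition, normality.

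**AMS subject classifications:** Primary 93E20; Secondary 49J53, 60H10.

## 1. Introduction

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,P)$ carrying a $d$-dimensional Wiener process $(W^1,\dots,W^d)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. To treat the drift $b$ and the diffusion coefficients $\sigma^1,\dots,\sigma^d$ alike, put $\sigma^0:=b$ and $W^0(t):=t$. The control system, with state in $\mathbb R^n$, is
$$dx(t)=\sum_{j=0}^d\sigma^j(t,x(t),u(t))\,dW^j(t),\qquad x(0)=x_0. \tag{1.1}$$
The control $u$ ranges over the set $\mathcal U$ of measurable, adapted, square integrable processes with values in $U\subset\mathbb R^m$. The problem is to minimize $\mathbb E\,\phi(x(T))$ subject to
$$x_0\in K_0,\qquad \mathbb E\,\varphi^\ell(x(T))\le0\quad(1\le\ell\le k),\qquad \mathbb E\,g(x(t))\le0\quad(0\le t\le T). \tag{1.2}$$
A pair $(x,u)$ with $u\in\mathcal U$ is *admissible* if it satisfies (1.1) and (1.2).

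**Definition 1.1.** An admissible pair $(\bar x,\bar u)$ is a *local minimizer* if no admissible pair with $|x(0)-\bar x(0)|$ and $\mathbb E\int_0^T|u-\bar u|^2dt$ sufficiently small has a lower cost.

A typical running constraint asks that the expected wealth of an investor never fall below a prescribed level.

Frankowska, Zhang and Zhang [9], building on [8], obtained for this problem a weak maximum principle, two second order conditions and a normality criterion. Their proofs separate convex sets of stochastic processes. This requires a representation of the dual of $L^2_{\mathbb F}(\Omega;C([0,T];\mathbb R^n))$, a calculus of polar cones, the Dubovitskii–Milyutin lemma, and a case analysis according to which cones intersect. The same tools appear in the extension to evolution equations [7]. First order conditions with measure multipliers for running expectation constraints were later given by Hu, Tang and Xu [11] and, for mean field problems with a convex control region, by Bo, Wang and Yu [2].

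Our purpose is to prove the theorems of [9], at full strength, without that apparatus. The proof rests on three observations.

1. After taking expectations, local optimality says that a certain continuous function on a compact set cannot be made everywhere negative. One separation in a space of real functions then yields a measure, and all the multipliers are explicit in terms of it.
2. At second order there is no need to construct admissible perturbations. It suffices to follow one point at which the perturbed function is nonnegative. This replaces the covering argument of [9].
3. Under the inward pointing condition, an inward direction multiplied by $\exp(Nt)$ is strictly feasible for the linearized constraints when $N$ is large. This replaces the inductive gluing of feedback equations that [9] adapts from [4].

The statements, the adjoint equations and the use of adjacent cones are due to [8, 9]. Treating the cost and a compact family of constraints as one maximum is classical in semi-infinite programming. The extra second order term is Kawasaki's [12]; see [10, 13] for deterministic control. Exponential weights are familiar from Gronwall-type arguments. Our contribution is the resulting proof, which uses no lemma of [8, 9] and no abstract multiplier rule.

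Section 2 contains the tools. Sections 3 and 4 treat the first and second order conditions, and Section 5 treats normality. Theorems are numbered as in [9].

## 2. Preliminaries

Let $\mathscr A$ be the $\sigma$-field of sets in $\mathcal B([0,T])\otimes\mathcal F$ whose $t$-sections belong to $\mathcal F_t$. Thus "measurable and adapted" means $\mathscr A$-measurable. We use the following spaces of such processes:

- $\mathbb L^\beta$, with norm $\|z\|_\beta=(\mathbb E\int_0^T|z|^\beta dt)^{1/\beta}$, processes equal $dt\otimes dP$-a.e. being identified;
- $\mathbb S^\beta$, the continuous processes with finite norm $\|z\|_{\infty,\beta}=(\mathbb E\sup_t|z(t)|^\beta)^{1/\beta}$;
- $BV_0$, the càdlàg processes $\psi$ with $\psi(0)=0$ whose total variation has finite $L^2(\Omega)$-norm $\|\psi\|_{BV,2}$.

Besides Itô calculus and the Hahn–Banach and Riesz theorems, we use three standard facts.

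**(F1)** [15, Chapter 1] Let $\beta\ge2$, and let $f^j(t,x,\omega)$ be $\mathscr A$-measurable for each $x$ and $L$-Lipschitz in $x$, with $f^j(\cdot,0)\in\mathbb L^\beta$. Then $dx=\sum_{j=0}^df^j(t,x)dW^j$, $x(0)=x_0$, has a unique solution in $\mathbb S^\beta$, and
$$\mathbb E\sup_{s\le t}|x(s)|^\beta\le C\Big(|x_0|^\beta+\sum_j\mathbb E\int_0^t|f^j(s,0)|^\beta ds\Big),\qquad C=C(L,T,d,\beta).$$

**(F2)** [14] A linear backward stochastic differential equation with bounded coefficients, free term in $\mathbb L^2$ and square integrable terminal value has a unique solution in $\mathbb S^2\times\mathbb L^2$.

**(F3)** (Measurable selection, [3, Chapter III].) If $\Gamma\in\mathscr A\otimes\mathcal B(\mathbb R^m)$, there is an $\mathscr A$-measurable $v$ such that, for a.e. $(t,\omega)$, $v(t,\omega)$ belongs to the section $\Gamma(t,\omega)$ if this section is nonempty, and is $0$ otherwise.

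For a subset $K$ of a Banach space and $w\in K$, the adjacent cone, the Clarke tangent cone and the second order adjacent set are, with $\varepsilon\to0^+$,
$$\begin{aligned}
T^b_K(w)&=\{\xi:\operatorname{dist}(w+\varepsilon\xi,K)=o(\varepsilon)\},\\
\mathcal C_K(w)&=\{\xi:\operatorname{dist}(w'+\varepsilon\xi,K)/\varepsilon\to0\text{ as }\varepsilon\to0^+,\ K\ni w'\to w\},\\
T^{b(2)}_K(w,\xi)&=\{\eta:\operatorname{dist}(w+\varepsilon\xi+\varepsilon^2\eta,K)=o(\varepsilon^2)\}.
\end{aligned}$$
The cone $\mathcal C_K(w)\subset T^b_K(w)$ is convex [1, Chapter 4], and $N^C_K(w)$ denotes its negative polar. All our cones contain $0$.

The next two lemmas are known (compare [1, 6] and [5], respectively). We include their proofs.

**Lemma 2.1.** *(i) $T^{b(2)}_K(w,\xi)+\mathcal C_K(w)\subset T^{b(2)}_K(w,\xi)$ and $T^b_K(w)+\mathcal C_K(w)\subset T^b_K(w)$.*

*(ii) Let $U$ be closed, $u\in\mathcal U$ and $v\in\mathbb L^2$. If $v\in T^b_U(u)$ a.e., then $v\in T^b_{\mathcal U}(u)$. If $v\in\mathcal C_U(u)$ a.e., then $v\in\mathcal C_{\mathcal U}(u)$.*

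*Proof.* (i) If $w_\varepsilon=w+\varepsilon\xi+\varepsilon^2\eta+o(\varepsilon^2)\in K$ and $\theta\in\mathcal C_K(w)$, then $\operatorname{dist}(w_\varepsilon+\varepsilon^2\theta,K)=o(\varepsilon^2)$. The second inclusion is the case $\xi=0$.

(ii) Let $\varepsilon_i\to0^+$ and $u_i\to u$ in $\mathcal U$, with $u_i=u$ in the first case. It suffices to argue along a subsequence, so assume $u_i\to u$ a.e. Then $\operatorname{dist}(u_i+\varepsilon_iv,U)/\varepsilon_i$ is at most $|v|$ and tends to $0$ a.e., hence in $\mathbb L^2$. Nearest points of $U$, selected by (F3), give elements of $\mathcal U$ at distance $o(\varepsilon_i)$ from $u_i+\varepsilon_iv$. □

**Lemma 2.2.** *Let $X$ be a compact metric space, $\mathcal Y\subset C(X)$ a nonempty convex set, and $e:X\to\mathbb R$ bounded and upper semicontinuous. If $\max_X(c+e)\ge0$ for every $c\in\mathcal Y$, then some probability measure $\mu$ on $X$ satisfies $\int(c+e)\,d\mu\ge0$ for every $c\in\mathcal Y$.*

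*Proof.* The set $\mathcal O=\{f\in C(X):\max_X(f+e)<0\}$ is nonempty, open, convex and disjoint from $\mathcal Y$. Hence there is a nonzero signed measure $\mu$ with $\int f\,d\mu\le\int c\,d\mu$ for all $f\in\mathcal O$, $c\in\mathcal Y$. Since $\mathcal O$ is stable under subtraction of nonnegative functions, $\mu\ge0$, and we normalize it. Take continuous $e_i\downarrow e$, put $f=-e_i-1/i$, and let $i\to\infty$. □

## 3. First order necessary conditions

We make the following assumptions, which are implied by those of [9].

**(A1)** $U$ is nonempty and closed.

**(A2)**

(i) For $0\le j\le d$, $\sigma^j$ is $\mathscr A$-measurable for fixed $(x,u)$, and $\sigma^j(\cdot,0,0)\in\mathbb L^2$. For a.e. $(t,\omega)$ it is $C^1$ in $(x,u)$, with derivative bounded by a constant $L$.

(ii) $\phi(x,\cdot)$ is $\mathcal F_T$-measurable, $\phi(0)\in L^1(\Omega)$ and $\phi_x(0)\in L^2(\Omega)$. Almost surely, $\phi$ is differentiable in $x$ with $L$-Lipschitz gradient.

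(iii) $g,\varphi^1,\dots,\varphi^k:\mathbb R^n\to\mathbb R$ are differentiable with $L$-Lipschitz gradients, and $g<0$ on $K_0$.

For $w=(x_0,u)\in\mathbb R^n\times\mathbb L^2$, let $x^w$ solve (1.1), and put $K=K_0\times\mathcal U$. Fix a local minimizer $(\bar x,\bar u)$. Write $\bar w=(\bar x_0,\bar u)$, where $\bar x_0=\bar x(0)$, and $f[t]=f(t,\bar x(t),\bar u(t))$. Derivatives in $(x,u)$ are denoted by $D$.

Choose distinct numbers $s_0,\dots,s_k>T$ and let
$$\Sigma=[0,T]\cup\{s_0,\dots,s_k\}.$$
Extend every continuous process to $\Sigma$ by $z(s_\ell)=z(T)$. Put $\varphi^0=\phi-\mathbb E\,\phi(\bar x(T))$, $\gamma^{s_\ell}=\varphi^\ell$, and $\gamma^t=g$ for $t\le T$. Define
$$F(w)(s)=\mathbb E\,\gamma^s(x^w(s)),\qquad F_0=F(\bar w).$$
By dominated convergence, $F(w)\in C(\Sigma)$. If $w\in K$ and $F(w)<0$ on $\Sigma$, then $w$ gives an admissible pair of lower cost. Therefore
$$F_0\le0,\qquad \max_\Sigma F(w)\ge0\quad\text{for all }w\in K\text{ near }\bar w. \tag{3.1}$$
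This is all we shall use about optimality.

The active set $\Sigma_0=\{F_0=0\}$ consists of $s_0$, of $I_0^g=\{t\le T:\mathbb E\,g(\bar x(t))=0\}$, and of the $s_\ell$ with $\ell\in\mathcal I_0^\varphi=\{\ell\ge1:\mathbb E\,\varphi^\ell(\bar x(T))=0\}$.

For $\xi=(\nu_0,v)\in\mathbb R^n\times\mathbb L^2$, let $y_1\in\mathbb S^2$ solve
$$dy_1=\sum_{j=0}^d\big(\sigma^j_x[t]y_1+\sigma^j_u[t]v\big)dW^j,\qquad y_1(0)=\nu_0, \tag{3.2}$$
and put $A\xi(s)=\mathbb E\langle\gamma^s_x(\bar x(s)),y_1(s)\rangle$. The map $\xi\mapsto A\xi\in C(\Sigma)$ is linear.

**Lemma 3.1.** *If $w_\varepsilon=\bar w+\varepsilon\xi+o(\varepsilon)$, then $F(w_\varepsilon)=F_0+\varepsilon A\xi+o(\varepsilon)$ in $C(\Sigma)$.*

*Proof.* Suppose that $z\in\mathbb S^2$ satisfies $dz=\sum_j(\sigma^j(t,z,\tilde u)+R^j)dW^j$ with $\tilde u,R^j\in\mathbb L^2$. Applying (F1) to $x^w-z$ gives
$$\|x^w-z\|_{\infty,2}\le C\Big(\|w-(z(0),\tilde u)\|+\sum_j\|R^j\|_2\Big). \tag{3.3}$$
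Take $z=\bar x+\varepsilon y_1$ and $\tilde u=\bar u+\varepsilon v$. With $\zeta_1=(y_1,v)$,
$$R^j=\sigma^j[t]+\varepsilon D\sigma^j[t]\zeta_1-\sigma^j(t,z,\tilde u).$$
This is $o(\varepsilon)$ pointwise and at most $2L\varepsilon|\zeta_1|$ in norm, so $\|R^j\|_2=o(\varepsilon)$. Thus $x^{w_\varepsilon}=\bar x+\varepsilon y_1+o(\varepsilon)$ in $\mathbb S^2$. The claim follows from $|\gamma^s(x+p)-\gamma^s(x)-\langle\gamma^s_x(x),p\rangle|\le L|p|^2$. □

Given $\lambda_0,\dots,\lambda_k\ge0$ and $\psi\in BV_0$, the first order adjoint equation is
$$dP_1=-\mathscr H_x[t]\,dt+\sum_{j=1}^dQ_1^j\,dW^j,\qquad P_1(T)=-\sum_{\ell=0}^k\lambda_\ell\varphi^\ell_x(\bar x(T))-\psi(T), \tag{3.4}$$
where
$$\mathscr H(t,x,u)=\sum_{j=0}^d\langle Q_1^j(t),\sigma^j(t,x,u)\rangle,\qquad Q_1^0:=P_1+\psi.$$
It is uniquely solvable by (F2).

**Lemma 3.2.** *If $z(0)\in\mathbb R^n$ and $dz=\sum_{j=0}^d(\sigma^j_x[t]z+\alpha^j)dW^j$ with $\alpha^j\in\mathbb L^2$, then*
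$$\langle P_1(0),z(0)\rangle+\mathbb E\int_0^T\sum_{j=0}^d\langle Q_1^j,\alpha^j\rangle dt=-\sum_{\ell=0}^k\lambda_\ell\,\mathbb E\langle\varphi^\ell_x(\bar x(T)),z(T)\rangle-\mathbb E\int_0^T\langle z,d\psi\rangle.$$

*Proof.* Since $z$ is continuous and $\psi$ has finite variation, the product rule gives
$$d\langle Q_1^0,z\rangle=\langle z,d\psi\rangle+\sum_{j=0}^d\langle Q_1^j,\alpha^j\rangle dt+dM,$$
the terms containing $\sigma^j_x$ having cancelled against $\mathscr H_x$. Each integrand of the local martingale $M$ is the product of a process in $\mathbb L^2$ and a process with square integrable supremum. Hence $\mathbb E\langle M\rangle_T^{1/2}<\infty$, and $M$ is a martingale by the Burkholder–Davis–Gundy inequality. Take expectations. □

We call a *multiplier* any nonzero finite measure $\mu\ge0$ carried by $\Sigma_0$ with $\mu(\{s_0\})\in\{0,1\}$. It determines the data of (3.4) by
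$$\lambda_\ell=\mu(\{s_\ell\}),\qquad \psi(t)=\int_{[0,t]}g_x(\bar x(s))\,\mu(ds). \tag{3.5}$$
Here $\psi\in BV_0$ because $0\notin I_0^g$, and $\lambda_\ell=0$ for inactive $\ell$. By Fubini's theorem,
$$\mathbb E\int_0^T\langle z,d\psi\rangle=\int_{I_0^g}\mathbb E\langle g_x(\bar x(t)),z(t)\rangle\,\mu(dt),\qquad z\in\mathbb S^2. \tag{3.6}$$
Lemma 3.2 with $z=y_1$ therefore reads
$$\langle P_1(0),\nu_0\rangle+\mathbb E\int_0^T\langle\mathscr H_u[t],v\rangle dt=-\int_\Sigma A\xi\,d\mu. \tag{3.7}$$

As in [9], set
$$\begin{aligned}
\mathcal Q^{(1)}&=\{z\in\mathbb S^2:\mathbb E\langle g_x(\bar x(t)),z(t)\rangle<0\ \ \forall t\in I_0^g\},\\
\mathcal E^{(1)}&=\{z\in\mathbb S^2:\mathbb E\langle\varphi^\ell_x(\bar x(T)),z(T)\rangle<0\ \ \forall\ell\in\mathcal I_0^\varphi\}.
\end{aligned}$$
Every multiplier has the two properties required there:

- **(M1)** $\psi\in(\mathcal Q^{(1)})^-$, that is, $\mathbb E\int_0^T\langle z,d\psi\rangle\le0$ for all $z\in\mathcal Q^{(1)}$. This follows from (3.6).
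- **(M2)** If $\mathbb E|g_x(\bar x(t))|\ne0$ on $I_0^g$, then $\sum_{\ell=0}^k\lambda_\ell+\|\psi\|_{BV,2}\ne0$. Indeed, $\mu\neq0$, and the expected variation of $\psi$ is $\int_{I_0^g}\mathbb E|g_x(\bar x(t))|\,\mu(dt)$.

**Theorem 3.1.** *Assume (A1)–(A2). Let $(\bar x,\bar u)$ be a local minimizer and $\mathcal T\subset T^b_K(\bar w)$ a convex cone. Then there is a multiplier such that*
$$\langle P_1(0),\nu_0\rangle+\mathbb E\int_0^T\langle\mathscr H_u[t],v\rangle dt\le0\qquad\forall\,(\nu_0,v)\in\mathcal T. \tag{3.8}$$
*If $y_1\in\mathcal Q^{(1)}\cap\mathcal E^{(1)}$ for some $\xi\in\mathcal T$, then $\lambda_0=1$.*

**Remark 3.1.** Let $\Phi$ be an $\mathscr A$-measurable set-valued process whose values are closed convex cones contained in $T^b_U(\bar u)$ a.e., and put $\mathcal T_\Phi=\{v\in\mathbb L^2:v\in\Phi\text{ a.e.}\}$. By Lemma 2.1(ii) we may take $\mathcal T=\mathcal T_{K_0}\times\mathcal T_\Phi$ for any convex cone $\mathcal T_{K_0}\subset T^b_{K_0}(\bar x_0)$. Together with (M1)–(M2), this is [9, Theorem 3.1].

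By the same lemma, the convex cone
$$\mathcal T^C=\mathcal C_{K_0}(\bar x_0)\times\{v\in\mathbb L^2:v\in\mathcal C_U(\bar u)\text{ a.e.}\}$$
is contained in $\mathcal C_K(\bar w)$, so Theorem 3.1 applies to it.

**Theorem 3.2.** *Assume (A1)–(A2). Every multiplier that satisfies (3.8) with $\mathcal T=\mathcal T^C$ also satisfies*
$$P_1(0)\in N^C_{K_0}(\bar x_0),\qquad \mathscr H_u[t]\in N^C_U(\bar u(t))\quad\text{for a.e. }(t,\omega). \tag{3.9}$$

*Proof (of Theorem 3.1).* Let $\xi\in\mathcal T$ and choose $w_\varepsilon=\bar w+\varepsilon\xi+o(\varepsilon)$ in $K$. By Lemma 3.1,
$$F(w_\varepsilon)=(1-\varepsilon)F_0+\varepsilon(F_0+A\xi)+o(\varepsilon),$$
so (3.1) forces $\max_\Sigma(F_0+A\xi)\ge0$. Lemma 2.2 with $e=0$ gives a probability measure $\mu$ such that
$$\int_\Sigma(F_0+A\xi)\,d\mu\ge0\qquad\forall\,\xi\in\mathcal T.$$
The choice $\xi=0$ shows that $\mu$ is carried by $\Sigma_0$. Hence $\int A\xi\,d\mu\ge0$ on $\mathcal T$. Dividing $\mu$ by $\mu(\{s_0\})$ if this is positive, we obtain a multiplier, and (3.7) gives (3.8).

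Finally, if $A\xi<0$ on $\Sigma_0\setminus\{s_0\}$ for some $\xi\in\mathcal T$, then $\int A\xi\,d\mu\ge0$ is impossible unless $\mu(\{s_0\})>0$. □

*Proof (of Theorem 3.2).* Taking $v=0$ gives the first inclusion. The graph of $\mathcal C_U$ is a Borel set, being the zero set of the upper semicontinuous function
$$(u,z)\mapsto\limsup_{\varepsilon\to0^+,\ U\ni u'\to u}\operatorname{dist}(u'+\varepsilon z,U)/\varepsilon$$
on $U\times\mathbb R^m$. Apply (F3) to the sets $\{z\in\mathcal C_U(\bar u):|z|\le1,\ \langle\mathscr H_u[t],z\rangle>0\}$. The resulting $v$ violates (3.8), with $\nu_0=0$, unless almost all of these sets are empty. □

## 4. Second order necessary conditions

We now also assume:

**(A3)** For a.e. $(t,\omega)$, each $\sigma^j$ is $C^2$ in $(x,u)$ with $|D^2\sigma^j|\le L$. The functions $g$, $\varphi^\ell$ and, almost surely, $\phi$ are twice differentiable, with Hessians that are bounded by $L$ and $L$-Lipschitz.

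Fix a *critical direction*, that is, $\xi=(\nu_0,v)\in T^b_K(\bar w)$ with $v\in\mathbb L^4$ such that $F_1:=A\xi$ satisfies $F_1\le0$ on $\Sigma_0$ and $F_1(s_0)=0$. By (F1), $\zeta_1=(y_1,v)\in\mathbb S^4\times\mathbb L^4$. Put
$$\Sigma_1=\{F_0=F_1=0\},\qquad I_1^g=\Sigma_1\cap[0,T],\qquad \mathcal I_1^\varphi=\{\ell\ge1:s_\ell\in\Sigma_1\}.$$
Let $\kappa=(F_1^+)^2/(4|F_0|)$ outside $\Sigma_0$, and $\kappa=0$ on $\Sigma_0$. The arithmetic-geometric mean inequality outside $\Sigma_0$, and criticality on $\Sigma_0$, give
$$F_0+\varepsilon F_1\le\varepsilon^2\kappa\qquad\text{on }\Sigma,\quad\varepsilon>0. \tag{4.1}$$
Let $e(s)=\limsup_{r\to s}\kappa(r)\in[0,\infty]$, with $r=s$ allowed. This function is upper semicontinuous and vanishes at every $s_\ell\in\Sigma_1$. On $I_1^g$ it is the function $e$ of [9, (4.9)].

For $\eta=(\varpi_0,h)\in\mathbb R^n\times\mathbb L^2$, let $y_2\in\mathbb S^2$ solve
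$$dy_2=\sum_{j=0}^d\Big(\sigma^j_x[t]y_2+\sigma^j_u[t]h+\tfrac12D^2\sigma^j[t](\zeta_1,\zeta_1)\Big)dW^j,\qquad y_2(0)=\varpi_0. \tag{4.2}$$
Define two continuous functions on $\Sigma$ by
$$q(s)=\tfrac12\mathbb E\langle\gamma^s_{xx}(\bar x(s))y_1(s),y_1(s)\rangle,\qquad B\eta(s)=\mathbb E\langle\gamma^s_x(\bar x(s)),y_2(s)\rangle+q(s).$$
The map $B$ is affine: $B(\eta+\theta)=B\eta+A\theta$.

**Lemma 4.1.** *If $w_\varepsilon=\bar w+\varepsilon\xi+\varepsilon^2\eta+o(\varepsilon^2)$, then $F(w_\varepsilon)=F_0+\varepsilon F_1+\varepsilon^2B\eta+o(\varepsilon^2)$ in $C(\Sigma)$.*

*Proof.* Put $\zeta_2=(y_2,h)$ and use (3.3) with $(z,\tilde u)=(\bar x,\bar u)+\varepsilon\zeta_1+\varepsilon^2\zeta_2$. Now
$$R^j=\sigma^j[t]+D\sigma^j[t](\varepsilon\zeta_1+\varepsilon^2\zeta_2)+\tfrac{\varepsilon^2}2D^2\sigma^j[t](\zeta_1,\zeta_1)-\sigma^j(t,z,\tilde u).$$
This is $o(\varepsilon^2)$ pointwise. Deleting $\varepsilon^2\zeta_2$ throughout changes it by at most $2L\varepsilon^2|\zeta_2|$, so Taylor's formula gives $|R^j|\le C\varepsilon^2(|\zeta_1|^2+|\zeta_2|)$. By dominated convergence, $\|R^j\|_2=o(\varepsilon^2)$. Hence $x^{w_\varepsilon}=\bar x+\varepsilon y_1+\varepsilon^2z_\varepsilon$ with $z_\varepsilon\to y_2$ in $\mathbb S^2$.

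For $\gamma=\gamma^s$ we have
$$\big|\gamma(x+p+p')-\gamma(x)-\langle\gamma_x(x),p+p'\rangle-\tfrac12\langle\gamma_{xx}(x)p,p\rangle\big|\le L\big(|p|^3+|p||p'|+|p'|^2\big).$$
For $p=\varepsilon y_1(s)$ and $p'=\varepsilon^2z_\varepsilon(s)$, the right side has expectation $O(\varepsilon^3)$, uniformly in $s$. □

The next lemma is the source of both second order theorems.

**Lemma 4.2.** *For every $\eta\in T^{b(2)}_K(\bar w,\xi)$, we have $\max_{\Sigma_1}(B\eta+e)\ge0$.*

*Proof.* By (3.1) and Lemma 4.1, there are points $r_\varepsilon\in\Sigma$ with
$$0\le F_0(r_\varepsilon)+\varepsilon F_1(r_\varepsilon)+\varepsilon^2B\eta(r_\varepsilon)+o(\varepsilon^2).$$
Along some sequence $\varepsilon\to0^+$, they converge to a point $s$. Passing to the limit gives $F_0(s)=0$. Dropping the nonpositive term $F_0(r_\varepsilon)$ and dividing by $\varepsilon$ gives $F_1(s)\ge0$, so $s\in\Sigma_1$. Using (4.1) instead and dividing by $\varepsilon^2$ gives $e(s)+B\eta(s)\ge0$. □

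Given $\lambda_\ell$, $\psi$ and the solution of (3.4), the second order adjoint equation, for symmetric matrices, is
$$\begin{aligned}
dP_2&=-\Big(b_x^\top P_2+P_2b_x+\sum_{j=1}^d\big((\sigma^j_x)^\top P_2\sigma^j_x+(\sigma^j_x)^\top Q_2^j+Q_2^j\sigma^j_x\big)+\mathscr H_{xx}\Big)dt+\sum_{j=1}^dQ_2^jdW^j,\\
P_2(T)&=-\sum_{\ell=0}^k\lambda_\ell\varphi^\ell_{xx}(\bar x(T)).
\end{aligned}$$
From here on the argument $[t]$ is often omitted. Since $\mathscr H_{xx}\in\mathbb L^2$, (F2) applies. Put
$$\mathcal S=\mathscr H_{xu}+b_u^\top P_2+\sum_{j=1}^d(\sigma^j_u)^\top(Q_2^j+P_2\sigma^j_x)$$
and
$$\begin{aligned}
\mathcal D(\eta)={}&\langle P_1(0),\varpi_0\rangle+\tfrac12\langle P_2(0)\nu_0,\nu_0\rangle\\
&+\mathbb E\int_0^T\Big(\langle\mathscr H_u,h\rangle+\tfrac12\langle\mathscr H_{uu}v,v\rangle+\langle\mathcal Sy_1,v\rangle+\tfrac12\sum_{j=1}^d\langle P_2\sigma^j_uv,\sigma^j_uv\rangle\Big)dt.
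\end{aligned}$$

Itô's formula for $\langle P_2y_1,y_1\rangle$ gives
$$\langle P_2(0)\nu_0,\nu_0\rangle+\mathbb E\int_0^T\Big(2\langle(\mathcal S-\mathscr H_{xu})y_1,v\rangle+\sum_{j=1}^d\langle P_2\sigma^j_uv,\sigma^j_uv\rangle-\langle\mathscr H_{xx}y_1,y_1\rangle\Big)dt=-2\sum_{\ell=0}^k\lambda_\ell q(s_\ell).$$
The stochastic integrals are martingales as in Lemma 3.2, by Hölder's inequality with exponents $2,4,4$. Add half of this identity to Lemma 3.2 with $z=y_2$, in which $\sum_j\langle Q_1^j,\alpha^j\rangle=\langle\mathscr H_u,h\rangle+\frac12D^2\mathscr H(\zeta_1,\zeta_1)$. The terms in $\mathscr H_{xx}$ cancel, leaving
$$\mathcal D(\eta)=-\sum_{\ell=0}^k\lambda_\ell B\eta(s_\ell)-\mathbb E\int_0^T\langle y_2,d\psi\rangle. \tag{4.3}$$

Finally, set
$$\begin{aligned}
\mathcal Q^{(2)}&=\{z\in\mathbb S^2:\mathbb E\langle g_x(\bar x(t)),z(t)\rangle+q(t)+e(t)<0\ \ \forall t\in I_1^g\},\\
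\mathcal E^{(2)}&=\{z\in\mathbb S^2:\mathbb E\langle\varphi^\ell_x(\bar x(T)),z(T)\rangle+q(s_\ell)<0\ \ \forall\ell\in\mathcal I_1^\varphi\}.
\end{aligned}$$

In both theorems below we assume that (A1)–(A3) hold, that $(\bar x,\bar u)$ is a local minimizer, that $\xi$ is critical, and that $\mathcal N$ is a convex subset of $T^{b(2)}_K(\bar w,\xi)$.

**Theorem 4.1.** *Suppose that the solution of (4.2) for some $\hat\eta\in\mathcal N$ lies in $\mathcal Q^{(2)}\cap\mathcal E^{(2)}$. Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_k\ge0$ and $\psi\in BV_0$ be arbitrary, for instance those of any normal first order multiplier. Then, for every $\eta\in\mathcal N$ with $y_2\in\operatorname{cl}\mathcal Q^{(2)}\cap\operatorname{cl}\mathcal E^{(2)}$,*
$$\mathcal D(\eta)+\sum_{\ell=1}^k\lambda_\ell B\eta(s_\ell)+\mathbb E\int_0^T\langle y_2,d\psi\rangle\le0. \tag{4.4}$$

**Theorem 4.2.** *Suppose that $e$ is bounded on $I_1^g$. Then there is a multiplier $\mu$ carried by $\Sigma_1$ such that (3.9) holds and, for every $\eta\in\mathcal N$,*
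$$\mathcal D(\eta)+\sup_{z\in\mathcal Q^{(2)}}\mathbb E\int_0^T\langle z,d\psi\rangle\ \le\ \mathcal D(\eta)-\int_{I_1^g}(q+e)\,d\mu\ \le\ 0. \tag{4.5}$$

**Remark 4.1.** In [9], $\mathcal N$ is a product of two convex sets, $\bar u\in\mathbb L^4$, and tangents to $\mathcal U\cap\mathbb L^4$ are taken in the $\mathbb L^4$-norm. Such tangents are also tangents to $\mathcal U$ in $\mathbb L^2$, and the critical directions of [9] are critical in our sense. Inequalities (4.4) and (4.5) are thus [9, (4.14) and (4.34)]. The multiplier of Theorem 4.2 satisfies (M1)–(M2), and its $\lambda_\ell$ vanish for $\ell\notin\{0\}\cup\mathcal I_1^\varphi$.

*Proof (of Theorem 4.1).* On $\Sigma_1\setminus\{s_0\}$ we have $B\hat\eta+e<0$ and $B\eta+e\le0$. So for $0<a<1$, the element $\eta_a=(1-a)\eta+a\hat\eta$ of $\mathcal N$ satisfies $B\eta_a+e<0$ there. Lemma 4.2 gives $B\eta_a(s_0)\ge0$, and letting $a\to0$ gives $B\eta(s_0)\ge0$. By (4.3), the left side of (4.4) equals $-B\eta(s_0)$. □

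*Proof (of Theorem 4.2).* Suppose $\mathcal N\ne\emptyset$. By Lemma 2.1(i), the convex set $\mathcal N+\mathcal T^C$ lies in $T^{b(2)}_K(\bar w,\xi)$. Lemma 4.2 and Lemma 2.2 on $X=\Sigma_1$ give, after rescaling, a multiplier carried by $\Sigma_1$ with
$$\int_{\Sigma_1}(B\eta+A\theta+e)\,d\mu\ge0\qquad\forall\,\eta\in\mathcal N,\ \theta\in\mathcal T^C.$$
Since $\mathcal T^C$ is a cone, $\int A\theta\,d\mu\ge0$ on $\mathcal T^C$. Then (3.7) and Theorem 3.2 give (3.9). Taking $\theta=0$ and using (4.3) and (3.6), we get
$$\mathcal D(\eta)=-\int_{\Sigma_1}B\eta\,d\mu+\int_{I_1^g}q\,d\mu\le\int_{I_1^g}(q+e)\,d\mu.$$
This is the second inequality in (4.5). The first follows from (3.6) and the definition of $\mathcal Q^{(2)}$.

If $\mathcal N=\emptyset$, apply Theorems 3.1 and 3.2 with the cone $\mathbb R_+\xi+\mathcal T^C$, which lies in $T^b_K(\bar w)$ by Lemma 2.1(i). The multiplier satisfies (3.9) and $\int F_1\,d\mu\ge0$. Since $F_1\le0$ on $\Sigma_0$, it is carried by $\Sigma_1$. □

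## 5. A sufficient condition for normality

Call $\gamma\in C^3(\mathbb R^n)$ *regular on an interval $J$* if the processes
$$\gamma_x(\bar x),\qquad \gamma_{xx}(\bar x)\sigma^j\quad(0\le j\le d),\qquad \sum_{j=1}^d\gamma_{xxx}(\bar x)(\sigma^j,\sigma^j)$$
are essentially bounded on $J\times\Omega$. Put
$$V^\gamma=b_u^\top\gamma_x(\bar x)+\sum_{j=1}^d(\sigma^j_u)^\top\gamma_{xx}(\bar x)\sigma^j.$$
Let $\Phi$ be as in Remark 3.1, and let $I_\delta^g=\{t\in[0,T]:-\delta\le\mathbb E\,g(\bar x(t))\le0\}$. The hypotheses of [9] are the following, for some $\delta,\rho>0$ and $\epsilon\in(0,T]$.

**(A4)** $g$ is regular on $[0,T]$.

**(A5)** For a.e. $(t,\omega)\in I^g_\delta\times\Omega$, some $z\in\Phi(t,\omega)$ with $|z|\le1$ satisfies $\langle V^g,z\rangle\le-\rho$.

**(A6)** Each $\varphi^\ell$ with $\ell\in\mathcal I_0^\varphi$ is regular on $[T-\epsilon,T]$.

**(A7)** For a.e. $(t,\omega)\in[T-\epsilon,T]\times\Omega$, some $z\in\Phi(t,\omega)$ with $|z|\le1$ satisfies $\langle V^{\varphi^\ell},z\rangle\le-\rho$ for all $\ell\in\mathcal I_0^\varphi$, and also $\langle V^g,z\rangle\le-\rho$ if $t\in I^g_\delta$.

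**Theorem 5.1.** *Let $(\bar x,\bar u)$ be admissible with $g(\bar x_0)<0$, and assume (A2)(i), (A4) and (A5). Then there is $v\in\mathcal T_\Phi$ such that the solution of (3.2) with $\nu_0=0$ lies in $\mathcal Q^{(1)}$.*

**Theorem 5.2.** *If (A6)–(A7) hold as well, $v$ can be chosen so that this solution lies in $\mathcal Q^{(1)}\cap\mathcal E^{(1)}$.*

Under (A1), (A2) and (A4)–(A7), Theorem 3.1 with $\mathcal T=\mathcal T_{K_0}\times\mathcal T_\Phi$ therefore holds with $\lambda_0=1$. The assumption of [9] that $\mathcal T_{K_0}$ contains a nonzero vector is not needed.

*Proof (of both theorems).* The graph of $\Phi$ belongs to $\mathscr A\otimes\mathcal B(\mathbb R^m)$, since $\Phi$ is measurable with closed values. By (F3) there is $\hat v\in\mathcal T_\Phi$ with $|\hat v|\le1$ that satisfies the inequality in (A5) and, for Theorem 5.2, those in (A7). Let $v(t)=\exp(Nt)\hat v(t)$ with $N\ge1$, and $\nu_0=0$. By (F1),
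$$\mathbb E|y_1(t)|\le C\Big(\int_0^t\exp(2Ns)\,ds\Big)^{1/2}\le CN^{-1/2}\exp(Nt). \tag{5.1}$$
Here and below, $C$ is independent of $N$ and of the time variables.

The function $t\mapsto\mathbb E\,g(\bar x(t))$ is continuous, by Itô's formula and (A4), and is negative at $0$. Hence there is $r\in(0,\epsilon]$ such that $[\tau-r,\tau]\subset I^g_\delta$ for all $\tau\in I_0^g$.

Let $\gamma=g$ and $\tau\in I_0^g$ or, for Theorem 5.2, let $\gamma=\varphi^\ell$ with $\ell\in\mathcal I_0^\varphi$ and $\tau=T$. On $[\tau-r,\tau]$, $\gamma_x(\bar x)$ is a bounded Itô process with bounded drift and with bounded diffusion coefficients $\gamma_{xx}(\bar x)\sigma^j$. By the product rule and (5.1), the function $\chi(t)=\mathbb E\langle\gamma_x(\bar x(t)),y_1(t)\rangle$ is absolutely continuous there, and for large $N$
$$\chi'(t)\le\mathbb E\langle V^\gamma(t),v(t)\rangle+C\,\mathbb E|y_1(t)|\le(-\rho+CN^{-1/2})\exp(Nt)\le-\tfrac\rho2\exp(Nt)\quad\text{a.e.}$$
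Also $\chi(\tau-r)\le C\exp(N(\tau-r))$ by (5.1). Integration over $[\tau-r,\tau]$ gives
$$N\exp(-N\tau)\,\chi(\tau)\le CN\exp(-Nr)-\tfrac\rho2\big(1-\exp(-Nr)\big).$$
The right side does not depend on $(\gamma,\tau)$ and is negative for large $N$. □
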